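# A Sharp Threshold for Graph Partitioning at Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a planted bisection on $n$ vertices with constant average degree $d$ and edge bias $\theta$. It is known that a partition correlated with the planted one can be found exactly when $d\theta^2>1$, and that $O(n\log n)$ steps then suffice. We show that there is a second threshold, at $d\theta^4=1$. Above it, a sparsely scheduled form of belief propagation finds such a partition in $O(n)$ time. When the edges are distributed among a fixed number of players, it uses only $\delta n$ bits of communication, for any $\delta>0$. Below it, no protocol among more than $d$ players succeeds with $O(n)$ bits. The lower bound is unconditional, and it allows any number of rounds and unlimited local computation.

## 1 Introduction

We determine when the planted partition of a sparse random graph can be found with a linear amount of communication. On the feasible side of the threshold we also give a linear time algorithm.

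We begin with the random model. Fix constants $d>0$ and $0<\theta<1$. Each vertex $v\in V=\{1,\dots,n\}$ gets an independent uniform label $x_v\in\{+1,-1\}$. Each pair of vertices becomes an edge independently, with probability $p=d(1+\theta)/n$ if the two labels agree and $r=d(1-\theta)/n$ otherwise. The *overlap* of $y\in\{+1,-1\}^n$ is $|\langle x,y\rangle|/n$.

**Weak Recovery Problem**
**Input:** A graph $G$ generated as above, and $d$ and $\theta$.
**Task:** Find $y$ whose overlap is at least a positive constant independent of $n$.
**Remark.** This is possible if and only if $d\theta^2>1$, the Kesten–Stigum condition [MNS15, Mas14, MNS18].

Onsjö and Watanabe [OW05] proved that two rounds of belief propagation (BP) find the planted partition in linear time when $p-r$ is large. They asked what further rounds achieve and how many are needed. At constant degree, a round of linearized BP multiplies the signal by a constant, and the initial signal is polynomially small. The known algorithms therefore sweep the graph about $\log n$ times. We ask whether the total cost can be kept linear.

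For the lower bound we measure cost by communication. In the *distributed version* of the problem, each edge is given to one of $K$ players, chosen independently and uniformly, where $K$ is a constant. The players write bits on a common board, and they may use random coins. The board determines who writes next and, at the end, the output $y$. Rounds and local computation are free. Writing the whole graph costs $O(n\log n)$ bits, and one round of BP with bounded precision costs $O(n)$ bits.

The answer depends on the quantity
$$d\theta^4=\frac{n(p-r)^4}{2(p+r)^3}.$$

**Theorem 1.** Suppose $d\theta^4>1$. For every $\delta>0$ there is $c>0$ such that, for large $n$, the randomized algorithm `SparseBP` attains overlap at least $c$ with probability at least $1-\delta$. It runs in $O(n)$ time on a RAM with $O(\log n)$-bit words. For every fixed $K$, it can be executed in the distributed version with at most $\delta n$ bits.

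**Theorem 2.** Suppose $d\theta^4<1$ and $K>d$. For every constant $B$ and every sequence of protocols that write at most $Bn$ bits, the overlap of the output tends to $0$ in probability.

Thus for every $d>1$ there are three phases.

| Range | Weak recovery in the distributed version, $K>d$ |
|---|---|
| $d\theta^2\le1$ | impossible |
| $1<d\theta^2<\sqrt d$ | possible, but it needs $\omega(n)$ bits |
| $d\theta^2>\sqrt d$ | possible with $\delta n$ bits, for every $\delta>0$ |

The fourth power has the same origin in both theorems. To save cost, one must amplify the signal on a small part of the graph. A small subgraph is almost a forest, and on a forest the nonbacktracking operator grows in $\ell^2$ at rate $\sqrt d$ instead of $d$. Each edge multiplies a squared message by $\theta^2$. Hence the condition for amplification becomes $\theta^2\sqrt d>1$.

### 1.1 Related Works

Condon and Karp [CK01] gave a linear time algorithm for $p-r\ge n^{-1/2+\epsilon}$. At constant degree, the Kesten–Stigum threshold was predicted by Decelle et al. [DKMZ11]. It was attained in [Mas14, MNS18, BLM18], and in $O(n\log n)$ time by Abbe and Sandon [AS18]. Recently Hopkins et al. [Hetal26] showed that BP has optimal accuracy when started from a nonbacktracking eigenvector. We know of no earlier $O(n)$ time algorithm at constant degree.

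Chen et al. [CSWZ16] determined the communication cost of graph clustering up to polylogarithmic factors, which is too coarse to show our threshold. Planted cuts also underlie the streaming lower bounds for MAX-CUT. These give $\Omega(n)$ bits for one pass [KK19] and $n^{1-o(1)}$ bits for $o(\log n)$ passes [FMW26]. For dense spiked matrices, Kacham and Woodruff [KW23] bounded the number of rounds of linear measurements. None of these gives a superlinear bound at constant degree with unrestricted rounds.

Several of our tools are borrowed.

- Counting held-out edges between two spheres is the sphere comparison idea of Abbe and Sandon [AS15].
- Pinning labels to remove correlations is due to Montanari [Mon08] and Raghavendra and Tan [RT12].
- Inequality (9) below is a pointwise form of the contraction of symmetrized entropy on trees, used by Külske and Formentin [KF09].
- The rate $\sqrt d$ for small subgraphs of expanders appears in [HMMP24].

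## 2 The Base Algorithm

Assume $d\theta^4>1$. Fix $d_0<d$ with $d_0\theta^4>1$, and define $\beta>0$ by $d_0\theta^4=e^{16\beta}$. Let $h_{\min}$ be a large constant and let $h_{\max}=\lceil(2/\beta)\log\log n\rceil$. The sequence of *depths* $h_1,\dots,h_{T+1}$ consists of $\lceil\log n\rceil+1$ copies of $h_{\max}$, followed by $h_{\max}-1,\dots,h_{\min}$. Put $d_t=e^{-\beta h_t}$ for $1\le t\le T$. For large $h_{\min}$ we have $\sum_{t\ge1}d_t\le d-d_0$.

The algorithm puts each edge into the graph $G_t$ with probability $d_t/d$, for $0\le t\le T$, and discards the remaining edges.

The *seeds* of depth $h$ are the first $N_h=\lceil ne^{-\beta h}d_0^{-h}\rceil$ vertices. Let $W_h$ be the $N_h\times n$ matrix that counts nonbacktracking walks of length $h$ in $G_0$ from seeds to vertices. Obtain $L_h$ from $W_h$ by zeroing the row of each seed whose row sum in $W_hW_h^\top$ exceeds $e^{\beta h}d_0^h$. Then
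$$\|L_h\|^2\le e^{\beta h}d_0^h.\tag{1}$$

The algorithm is stated in Figure 1. There $A_t$ is the adjacency matrix of $G_t$, $J$ is the all-ones matrix, $|\cdot|$ is the Euclidean norm, and $M$ is a large constant. `Round` moves each entry to an adjacent integer, independently and without bias. `Th` truncates to $[-1,1]$.

```
program SparseBP(G, d, θ);
begin
  split G into G_0, G_1, ..., G_T;
  s ← independent uniform signs on the seeds of depth h_1;
  for t = 1 to T do {
    h ← h_t;   h' ← h_{t+1};
    z ← transpose(L_h) s;              % outward from the seeds
    u ← L_{h'} (A_t − (d_t/n) J) z;    % across fresh edges, then inward
    s ← Round( sqrt(N_{h'}) u / |u| );
  }
  z ← transpose(L_{h_min}) s;
  output independent signs y_v with means Th(z_v / M);
end-program
```

Figure 1: Linearized BP on a sparse schedule

**A Remark on the Implementation of the Algorithm**

The walks counted by $W_h$ lie in the subgraph reached from the seeds by $h$ levels of breadth-first search. This subgraph has $O(ne^{-\beta h})$ edges in expectation, and so does $G_t$ when $h_t=h$.

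Let $A$ and $\Delta$ be the adjacency and degree matrices of this subgraph. Its nonbacktracking walk matrices satisfy $P_1=A$, $P_2=A^2-\Delta$ and $P_{k+1}=AP_k-(\Delta-I)P_{k-1}$. Hence one round, including the row sums that define $L_h$, takes $O(h)$ sparse matrix-vector products. Numbers of $O(\log n)$ bits suffice. The expected total time is $O(n)+\sum_tO(h_tne^{-\beta h_t})=O(n)$.

In the distributed version, the players announce the search levels and their own contributions to each product. Everyone can then compute the term with $J$. An integer vector with $k$ nonzero entries and $\ell^1$ norm $\ell$ can be written with $O(k\log(2+(n+\ell)/k)+\log n)$ bits.

The announced entries are bounded by counts of walks of length at most $2h+1$, weighted by the $|s_v|$ or by $1$. A graph has at most $\sum_v\deg(v)^k$ walks of length $k$, and we always have $|s|\le2\sqrt{N_h}$. So each announced vector has expected $\ell^1$ norm at most $nh^{O(h)}$. By concavity, a round costs $O(h^3ne^{-\beta h})$ bits in expectation. The total is below $\delta^3n$ if $h_{\min}$ is large. We abort the execution if it exceeds the time or bit bound of Theorem 1, which is unlikely by Markov's inequality.

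### 2.1 A Derivation of the Algorithm

This subsection is motivation only. Near the uninformative state, $h$ rounds of BP count nonbacktracking walks of length $h$. The sphere of radius $h$ around a seed has about $d^h$ vertices, and its labels sum to about $\pm(d\theta)^h$. If we contract the sphere to one vertex, that vertex carries a label of strength $\theta^h$.

Suppose the spheres cover a fraction $\phi$ of the graph. The contracted graph then has degree about $\phi d^h$ and edge bias about $\theta^{2h}$. Its Kesten–Stigum parameter is about $\phi(d\theta^4)^h$. When $d\theta^4>1$ this is large even for $\phi=e^{-\beta h}$. So the first $\log n$ rounds can be run on a very small subgraph. The remaining rounds pass the result to larger subgraphs, and their costs form a geometric series.

## 3 Analysis of `SparseBP`

Both theorems are proved in the Poisson form of the model, which we call $\mathcal P(d,\theta)$. Given $x$, each ordered pair $(u,v)$, including $u=v$, receives a Poisson number of edges with mean $d(1+\theta x_ux_v)/(2n)$. Orientations are then forgotten. Write $x_e$ for the product of the labels at the ends of $e$. As a function of $x$, the likelihood is proportional to
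$$\exp\Big(-\frac{d\theta}{2n}\big(\textstyle\sum_vx_v\big)^2\Big)\prod_e(1+\theta x_e).\tag{2}$$

Given $x$, this multigraph is simple with probability bounded away from $0$. Conditioned on that event, it is within total variation $o(1)$ of the original model. Thus failure probabilities transfer, up to a constant factor and $o(1)$.

A random split of the edges gives graphs $\mathcal P(d_t,\theta)$ that are independent given $x$. With loops counted twice, $\mathrm E[A_t\mid x]=(d_t/n)(J+\theta xx^\top)$.

The *broadcast law* on a rooted tree gives the root a uniform label, and gives each child the label of its parent with probability $(1+\theta)/2$. We use the standard local description of the model; see [MNS15].

**Proposition 1.** The labeled neighborhoods of radius $O(\log\log n)$ of two given vertices can be coupled with two independent Poisson($d$) Galton–Watson trees with broadcast labels. The coupling fails with probability $n^{-\Omega(1)}$. For a fixed radius, neighborhood sizes have bounded moments of every order.

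Now we prove Theorem 1. Put $\sigma_h=L_hx$ and $g_h=(d_0\theta)^h$. The constants in the next two claims do not depend on $h_{\min}$.

**Claim 1.** There is $c_0>0$ such that the following holds with probability $1-O(e^{-\beta h_{\min}})-o(1)$. For every depth $h$, at least $c_0N_h$ entries of $\sigma_h$ have absolute value at least $c_0g_h$. In particular $|\sigma_h|\ge c_1\sqrt{N_h}\,g_h$, where $c_1=c_0^{3/2}$.

**Proof.** On the tree, let $Z$ be the sum of the labels at depth $h$, multiplied by the root label. Then $\mathrm EZ=g_h$, and $\mathrm EZ^2=O(g_h^2)$ because $d_0\theta^2>1$. By the Paley–Zygmund inequality, $Z\ge g_h/2$ with probability bounded below. Proposition 1 and Chebyshev's inequality give the assertion for $W_hx$.

On the tree of radius $2h$, a row sum of $W_hW_h^\top$ has mean $O(d_0^h+(N_h/n)d_0^{2h})=O(d_0^h)$. So a given row is zeroed with probability $O(e^{-\beta h})$. Apply Markov's inequality to the number of zeroed rows, and sum over $h$. □

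Fix $x$ and $G_0$ as in Claim 1. Define the *quality* of a vector $s$ on the seeds of depth $h$ as $\rho=|\langle s,\sigma_h\rangle|/(N_hg_h)$.

**Claim 2.** Suppose a round of depth $h$ starts with quality $\rho\ge e^{-\beta h}/\sqrt{N_h}$. With probability $1-O(e^{-2\beta h})$, it ends with quality at least $(c_1/4)\min(1,e^{4\beta h}\rho)$.

**Proof.** Write $N'=N_{h'}\ge N_h$ and $\sigma'=\sigma_{h'}$. The graph $G_t$ has not been used before, so
$$\mathrm Eu=\frac{d_t\theta}{n}\langle s,\sigma_h\rangle\,\sigma'.$$
For every vector $f$ we have $\mathrm{Var}(f^\top A_tz)\le4d_t|f|^2|z|^2/n$. By (1), the covariance of $u$ is therefore at most $\nu I$, where $\nu=16d_tN_he^{2\beta h}d_0^{2h}/n$. For large $h_{\min}$ this gives
$$\kappa:=\frac{|\mathrm Eu|}{\sqrt{N'\nu}}\ \ge\ \Omega(1)\,\rho\,e^{-2\beta h}(d_0\theta^4)^{h/2}\ \ge\ e^{5\beta h}\rho .$$

By Chebyshev's inequality, each of the following fails with probability at most $e^{-2\beta h}$:

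- $|u-\mathrm Eu|\le e^{\beta h}\sqrt{N'\nu}$;
- $|\langle u-\mathrm Eu,\sigma'\rangle|\le e^{\beta h}\sqrt\nu\,|\sigma'|$;
- rounding changes the inner product with $\sigma'$ by at most $e^{\beta h}|\sigma'|$.

When all three hold, the new vector $s'$ satisfies
$$\frac{|\langle s',\sigma'\rangle|}{\sqrt{N'}\,|\sigma'|}\ \ge\ \frac{\kappa}{\kappa+e^{\beta h}}-\frac{2e^{\beta h}}{\sqrt{N'}}\ \ge\ \frac14\min(1,e^{4\beta h}\rho).$$
The last step uses the assumed lower bound on $\rho$. Claim 1 completes the proof. □

By Claim 1 and the Erdős–Littlewood–Offord inequality, the initial signs meet the hypothesis of Claim 2 with probability $1-o(1)$. For large $h_{\min}$, each round then multiplies the quality by at least $e$ until it reaches $c_1/4$. This happens within the first $\lceil\log n\rceil$ rounds, and afterwards the quality stays at least $c_1/4$. The total failure probability is $O(e^{-\beta h_{\min}})+o(1)$.

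The last depth is a constant, so the final $z$ satisfies $|\langle z,x\rangle|\ge c_2n$ and $|z|^2\le C_2n$ for constants $c_2,C_2>0$. Take $M=2C_2/c_2$. The entries with $|z_v|>M$ have absolute values summing to at most $c_2n/2$. Hence $|\langle\mathrm Ey,x\rangle|\ge c_2n/(2M)$, and Hoeffding's inequality proves Theorem 1.

## 4 Analysis of Arbitrary Protocols

Here we prove Theorem 2. We may fix the coins, so the protocol is deterministic. We will choose a constant $\varepsilon>0$ that depends only on $d,\theta,K$. A *stage* $\tau$ is the content of the board after a fixed multiple of $\lfloor\varepsilon n\rfloor$ bits, or at the end if that comes first. There are boundedly many stages.

We show by induction that at every stage the beliefs of all players are negligible. Section 4.2 shows that $\varepsilon n$ new bits can create beliefs essentially only on a small set. Section 4.3 bounds a belief by those at distance $h$. Section 4.4 shows that beliefs on a small set cannot sustain themselves.

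Below, "whp" means with probability $1-o(1)$, and $C$ denotes constants that do not depend on $n$.

### 4.1 The Beliefs of the Players

In this section $G_j$ is the input of player $j$. Each value of $\tau$ is an event of the form $\bigcap_j\{G_j\in\mathcal R_j(\tau)\}$. Hence the inputs are independent given $(x,\tau)$.

For a small $\gamma>0$, generate $G_j$ as the union of two parts.

- $G'_j$ has law $\mathcal P(d'/K,\theta')$, where $d'=d-K\gamma$ and $d'\theta'=d\theta$.
- $C_j$ is a list of Poisson($\gamma n/2$) *noise edges* $b=(v_b,w_b)$. Their ends are uniform and independent of everything else. We call $v_b$ the *fixed end* and $w_b$ the *free end*.

The protocol sees only the union. Let $G'$ be the union of all the $G'_j$.

Since $d\theta^4<1$, we can fix $D>\max(d,1)$, $\gamma_0>0$ and $\eta>0$ such that
$$e^{21\eta}D\theta'^4\le1\qquad\text{whenever }\gamma\le2\gamma_0.\tag{3}$$
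We will take $\gamma\in[\gamma_0/2,\gamma_0]$, and all constants are uniform in this range.

Let $R$ be a set of at most $\sqrt n$ *pinned* vertices. Let $\mathcal F_j$ be generated by $\tau$, $G'_j$, $C_j$ and $x_R$. On the labelings that agree with $x_R$, the law of $x$ given $\mathcal F_j$ is proportional to
$$\exp\Big(-\frac{d\theta}{2Kn}\big(\textstyle\sum_vx_v\big)^2\Big)\prod_{e\in G'_j}(1+\theta'x_e)\ \prod_{i\ne j}\Pr[G_i\in\mathcal R_i(\tau)\mid x].\tag{4}$$
This expression does not involve $C_j$. Its mean $m^j\in[-1,1]^n$ is the *belief* of player $j$.

For a directed edge $a=(w\to v)$ of $G'_j$, the *message* $\mu_a$ is the mean of $x_w$ under (4) with the factor of $a$ deleted. Since $(1+\theta'x_a)^{-1}$ is proportional to $1-\theta'x_a$,
$$|\mu_a|\le(|m^j_v|+|m^j_w|)/(1-\theta').\tag{5}$$
Our potential is
$$\Psi(\tau)=\frac1n\,\mathrm E\sum_a\mu_a^4,$$
where $a$ runs over the directed edges of $G'$.

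Let $\mathrm E^+$ refer to the experiment in which one extra uniform edge $(v,w)$ is appended to $C_j$ before the protocol runs. Formula (4) still gives the posterior there. The Mecke formula for Poisson processes gives
$$\mathrm E\sum_{b\in C_j}(m^j_{w_b})^4=\frac{\gamma n}2\,\mathrm E^+(m^j_w)^4=\frac{\gamma K}{2d'}\,\mathrm E\sum_{a\in G'_j}\frac{\mu_a^4}{1+\theta'x_a}\le C\Psi(\tau)n.\tag{6}$$

We now choose $\gamma$ and $R$, using the following fact.

**Proposition 2** ([Mon08, RT12]). Let $k$ be uniform in $\{0,\dots,k_0-1\}$, and let $R$ consist of $k$ independent uniform vertices. Suppose these choices are independent of $x$ and of a $\sigma$-field $\mathcal F$. Then $\mathrm E\|\mathrm{Cov}(x\mid\mathcal F,x_R)\|_F^2\le2n^2/k_0$.

Put $\zeta=(\log n)^{-1/3}$ and $f_j(\gamma)=\mathrm E^+(m^j_w)^2$. Increasing $\gamma$ identifies more edges as noise, which refines the conditioning. So $f_j$ is nondecreasing, with values in $[0,1]$. Average over $\gamma\in[\gamma_0/2,\gamma_0]$ and over $R$, with $k_0=\lfloor\sqrt n\rfloor$. We can then fix $\gamma$ and $R$ so that, for all stages and all players,
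$$f_j(\gamma+\zeta)-f_j(\gamma)=O(\zeta),\qquad\mathrm E\|\mathrm{Cov}(x\mid\mathcal F_j)\|_F=O(n^{3/4}).\tag{7}$$
We require the second bound both at $\gamma$ and at $\gamma+\zeta$. It suffices to argue along subsequences, so we assume that $\gamma$ converges.

For a probability vector $k$ on $V$, let $I(k)$ be its relative entropy with respect to the uniform distribution.

**Claim 3.** Let $k$ be a probability vector and let $0\le\tilde k\le k$, both measurable with respect to a $\sigma$-field $\mathcal F$. Let $m=\mathrm E[x\mid\mathcal F]$. Then
$$\mathrm E\big[\,|\tilde k\cdot(x-m)|\ \big|\ \mathcal F\big]\le\frac{20(1+I(k))}{\log n}+\big(n^{-0.9}\|\mathrm{Cov}(x\mid\mathcal F)\|_F\big)^{1/2}.$$

**Proof.** The entries of $k$ above $n^{-0.9}$ have total mass at most $10(1+I(k))/\log n$. The remaining part of $\tilde k$ has squared norm at most $n^{-0.9}$. Bound its contribution by the conditional variance. □

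The *front* of $a=(w\to v)$, with a given radius, consists of $\mu_a$ and the neighborhood of $v$ in $G'-a$, with all its labels and messages. The next claim says that $\mu_a$ remains the correct prediction for $x_w$ when the front is revealed.

**Claim 4.** Let $F_a$ be a fixed function of the front of $a$ with a fixed radius. Suppose it is continuous in the messages and bounded by a polynomial in the size of the front. Then
$$\mathrm E\sum_{a=(w\to v)}F_a\,\frac{x_w-\mu_a}{1+\theta'x_a}=o(n).$$

**Proof.** By truncation, we may assume that $F$ vanishes outside finitely many shapes. It suffices to treat the edges of one player $j$.

Split $G'_j$ once more, into a graph $G''_j$ and a list of Poisson($\zeta n/2$) noise edges, called *test edges*. Given $x$ and $G'_j$, an edge $\{v,w\}$ is a test edge with fixed end $v$ with probability $\zeta K/(2d'(1+\theta'x_vx_w))$. Direct each test edge $b$ toward its fixed end. We must then show that
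$$\mathrm E\sum_{b\text{ test}}F_b\,(x_{w_b}-\mu_b)=o(\zeta n).$$

Let $\tilde m$ be the belief of player $j$ at parameter $\gamma+\zeta$, that is, with the test edges identified. By the Mecke formula and the orthogonality of martingale increments,
$$\mathrm E\sum_{b\text{ test}}(\tilde m_{w_b}-\mu_b)^2=\frac{\zeta n}2\big(f_j(\gamma+\zeta)-f_j(\gamma)\big)=o(\zeta n).$$
So we may replace $x_{w_b}-\mu_b$ by $x_{w_b}-\tilde m_{w_b}$.

Let $\mathcal L$ list the messages of player $j$ on the edges of $G''_j$ and on the test edges, rounded to multiples of $1/\log n$. Define $\tilde F_b$ as $F_b$, but with these rounded messages and with the test edges deleted from the neighborhood. Only an expected $O(\zeta)$ fraction of the test edges have another test edge in their front. So we may replace $F_b$ by $\tilde F_b$.

Let $\mathcal G$ be generated by $\tau$, $\mathcal L$, $G''_j$, $C_j$, $x_R$ and the fixed ends of the test edges. A priori the free ends are uniform and independent of everything else. The values of $\tau$ and $\mathcal L$ restrict them to a set determined by $\mathcal G$. Hence, given $\mathcal G$, they are independent of $x$ and of the other players' data.

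Let $k_b$ be the law of $w_b$ given $\mathcal G$. Both $\tilde F_b$ and $\tilde m$ are determined by $\mathcal G$, $x$ and the other players' data. So the sum in question is bounded by $C\,\mathrm E\sum_b|k_b\cdot(x-\tilde m)|$.

Finally, $\mathrm E\sum_bI(k_b)$ is at most the entropy of $(\tau,\mathcal L)$. This is $O(n\log\log n)=o(\zeta n\log n)$. Claim 3 and (7) complete the proof. □

### 4.2 The Effect of a Short Message

**Claim 5.** For the empty stage, $\Psi\to0$. Moreover, for every $\alpha>0$ there is $\varepsilon(\alpha)>0$ with the following property. Suppose the stage $\tau$ extends the stage $\tau^\circ$ by at most $\varepsilon(\alpha)n$ bits, and $\Psi(\tau^\circ)\to0$. Then there are random sets $\mathcal A_j\subseteq V$, with $|\mathcal A_j|\le\alpha n$ whp, such that at stage $\tau$
$$\mathrm E\sum_{v\notin\mathcal A_j}\big(1+\deg_{G'_j}(v)\big)(m^j_v)^4\le\alpha\Psi(\tau)n+o(n).$$

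**Proof.** Call a component of $G'_j$ *small* if it has at most $L$ edges and no pinned vertex. Since $K>d$, the graph $G'_j$ is subcritical. So we can choose $L$ such that whp at most $\alpha n/2$ vertices lie outside small components. Call a family of nonnegative terms *negligible* if their expected sum is $o(n)$.

*Step 1: flipping a component.* Let $S$ be a small component, and let $x^S$ be $x$ with the labels on $S$ reversed. Write $\pi$ for the law (4). For $v\in S$,
$$|m^j_v|\le\mathrm E_\pi\big(1-\pi(x^S)/\pi(x)\big)_+.$$
We bound this factor by factor, using $(1-\prod_i r_i)_+\le\sum_i(1-r_i)_+$ for $r_i\ge0$. The product over $G'_j$ does not change. The exponential changes negligibly, since $\mathrm E|\sum_vx_v|\le\sqrt n$. At the empty stage there are no other factors. Since $L$ is arbitrary, (5) then proves the first assertion.

Now let $i\ne j$. By (2), up to another such exponential, the ratio for player $i$ is
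$$\mathrm E\Big[\prod_e\frac{1-\theta x_e}{1+\theta x_e}\ \Big|\ x,\tau\Big],$$
where $e$ runs over the edges of $G_i$ with exactly one end in $S$. Given $x$ and $G_i$, each such edge is a noise edge with fixed end in $S$ with probability $\gamma K/(2d(1+\theta x_e))$, independently. Put $c_3=4d\theta/(\gamma K)$. The ratio is therefore
$$\mathrm E\Big[\prod_{b\in C_i:\ v_b\in S}(1-c_3x_{v_b}x_{w_b})\ \Big|\ x,\tau\Big],$$
up to a negligible term from noise edges with both ends in $S$.

For $b\in C_i$, let $k_b$ be the law of $w_b$ given $\tau$, $G'_i$, all fixed ends, the multiset of free ends, and the free ends that precede $b$ in the list. Conditioning also on $x$ does not change $k_b$. Let $\Gamma_S$ be $1+c_3$ raised to the number of other players' noise edges with fixed end in $S$. Telescoping the product in the order of the list gives
$$|m^j_v|\le\mathrm E\Big[\Gamma_S\sum_{i\ne j}\ \sum_{b\in C_i:\ v_b\in S}|k_b\cdot x|\ \Big|\ \mathcal F_j\Big]+\text{negligible}.\tag{8}$$
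Given $G'_j$, the $\Gamma_S$ are independent, and all their moments are bounded in terms of $L$.

*Step 2: comparing with the earlier stage.* Define $k^\circ_b$ as $k_b$, with $\tau^\circ$ in place of $\tau$. Let $Q$ be a large constant, and put $\varepsilon=\varepsilon(\alpha)=Q^{-3/2}$. Let
$$Z_b=\Big\{w:\sum_{b'<b}k^\circ_{b'}(w)>Q\Big\},$$
and let $\tilde k_b$ be $k_b^\circ$ with its entries on $Z_b$ set to zero.

Let $m$ and $m^\circ$ be the beliefs of player $i$ at $\tau$ and $\tau^\circ$. Then
$$k_b\cdot x=(k_b-\tilde k_b)\cdot m+(k_b-\tilde k_b)\cdot(x-m)+\tilde k_b\cdot(x-m^\circ)+\tilde k_b\cdot m^\circ.$$
The board and the multiset of free ends have entropy $O(n)$. By the chain rule, $\mathrm E\sum_b(I(k_b)+I(k_b^\circ))=O(n)$. So the second and third terms are negligible by Claim 3 and (7). The fourth is negligible by (6), because $\mathrm E\sum_bk_b^\circ\cdot|m^\circ|=\mathrm E\sum_b|m^\circ_{w_b}|$ and $\Psi(\tau^\circ)\to0$. These three terms are bounded, so they stay negligible after multiplication by $\Gamma_S$.

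By Hölder's inequality, the first term is at most $t_b^{3/4}u_b$ in absolute value, where
$$t_b=\|k_b-\tilde k_b\|_1,\qquad u_b^4=\sum_w\big(k_b(w)+\tilde k_b(w)\big)m_w^4.$$
The sum $\sum_b\tilde k_b(w)$ is at most $Q+1$, and it vanishes unless $w$ is a free end. So (6) gives $\mathrm E\sum_bu_b^4\le CQ\Psi(\tau)n$.

Next we show that $\sum_bt_b\le CQ^{-3/4}n$ whp. Note that $t_b\le\|k_b-k^\circ_b\|_1+k_b(Z_b)$.

Let $P$ and $P^\circ$ be the laws of the sequence of free ends whose successive conditionals are $k_b$ and $k_b^\circ$. There are at most $2^{\varepsilon n+1}$ extensions of $\tau^\circ$. So whp the realized extension has conditional probability at least $e^{-\varepsilon n}$, and then $P\le e^{\varepsilon n}P^\circ$. Let $\lambda_b=\sum_w\sqrt{k_b(w)k_b^\circ(w)}$. Under $P$, the variable $\sqrt{P^\circ/P}\,\prod_b\lambda_b^{-1}$ has mean at most $1$. Hence whp
$$\sum_b\|k_b-k_b^\circ\|_1^2\le8\sum_b\log(1/\lambda_b)\le5\varepsilon n.$$
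By the Cauchy–Schwarz inequality, $\sum_b\|k_b-k^\circ_b\|_1\le CQ^{-3/4}n$ whp.

All the sets $Z_b$ lie in one set of at most $|C_i|/Q$ vertices. By Hölder's inequality and the fourth moments of the degrees, whp at most $CQ^{-3/4}n$ free ends fall in that set. The sum $\sum_bk_b(Z_b)$ differs from $\#\{b:w_b\in Z_b\}$ by a martingale with bounded increments, hence by $o(n)$ whp. This proves the bound on $\sum_bt_b$.

*Step 3: choosing the set.* With sums over the same $b$ as in (8), put
$$T_S=\mathrm E\Big[\Gamma_S^{4/3}\sum_bt_b\ \Big|\ \mathcal F_j\Big],\qquad U_S^4=\mathrm E\Big[\sum_bu_b^4\ \Big|\ \mathcal F_j\Big].$$
By Hölder's inequality, $|m^j_v|\le T_S^{3/4}U_S+\text{negligible}$.

Let $X=\sum_S\Gamma_S^{4/3}\sum_bt_b$. Since $t_b\le2$, Hölder's inequality and Step 2 give $X\le C_LQ^{-9/16}n$ whp. Also $X/n$ is bounded in $L^2$. Hence $\sum_ST_S=\mathrm E[X\mid\mathcal F_j]\le2C_LQ^{-9/16}n$ whp.

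Let $\mathcal A_j$ be the union of the components that are not small or have $T_S>Q^{-1/2}$. Whp its size is at most $(\alpha/2+C'_LQ^{-1/16})n$. The sum in the claim is at most $C'_LQ^{-3/2}\cdot Q\Psi(\tau)n+o(n)$. Take $Q$ large. □

### 4.3 An Inequality on Trees

A protocol may select places where the messages happen to agree, so we cannot assume that messages are independent. The next claim uses only the fact that, averaged over all outcomes, the labels have the broadcast law. In this subsection we write $\theta$ for $\theta'$.

Consider a rooted tree of depth at most $h$, with root $o$, and write $|v|$ for the depth of $v$. Put $\Lambda=e^{\eta h}$. Call the tree *$h$-tame* if, for every $l$, each vertex has at most $\Lambda D^l$ descendants $l$ levels below it.

**Claim 6.** Let the labels $x$ on an $h$-tame tree have the broadcast law $P$. Let $\omega$ be a random variable that determines numbers $\mu_w\in[-1,1]$ for $|w|=h$. Suppose that the law of $x$ given $\omega$ is $P(x)\prod_w(1+\mu_wx_w)/Z$, where $Z=Z(\omega)$ is the normalizing constant. Then $m_o=\mathrm E[x_o\mid\omega]$ satisfies
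$$\mathrm E\,m_o^4\le Ce^{17\eta h}\ \mathrm E\Big(\theta^{2h}\sum_w\mu_w^2\Big)^2,$$
where $C$ does not depend on $h$ or on the tree.

**Proof.** Let $q$ be the law of $\omega$ reweighted by $1/Z$. Since $x$ has law $P$, we have $\int\prod_w(1+\mu_wx_w)\,dq=1$ for every $x$. Therefore every multilinear polynomial in the $\mu_w$ without constant term has $q$-integral zero. Call such a polynomial *null*.

Define $Z_v$ and $m_v$ by
$$\mathrm E_P\Big[\prod_{w\text{ in the subtree of }v}(1+\mu_wx_w)\ \Big|\ x_v\Big]=Z_v(1+m_vx_v).$$
Put $\varphi_v=\operatorname{artanh}(\theta m_v)$, so that $|\varphi_v|$ and $|m_v|$ are within constant factors. For $|v|<h$ we have $\operatorname{artanh}m_v=\sum_c\varphi_c$, where $c$ runs over the children of $v$. Hence $|\varphi_v|\le\theta|\sum_c\varphi_c|$.

For $1\le k\le h$, put $Y_k=\theta^{2k}\sum_{|v|=k}\varphi_v^2$, and let $Y^*=\max_k\|Y_k\|_2$.

*Step 1: a pointwise bound on $m_v^2$.* For $|m|<1$,
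$$(1+\theta m)\operatorname{artanh}(\theta m)-\theta m\le\theta^2\big[(\theta+m)\operatorname{artanh}m-\theta m\big].\tag{9}$$
To see this, put $a_l=m^{2l}\big(\frac1{2l-1}+\frac{\theta m}{2l+1}\big)\ge0$. The left side is $\sum_{l\ge1}\theta^{2l}a_l$, and the bracket is $\sum_{l\ge1}a_l$.

Fix $v$ with $|v|=k<h$. Let $\langle\cdot\rangle$ be the average under the broadcast law on the subtree of $v$, reweighted by $\prod(1+\mu_wx_w)/Z_v$. For a proper descendant $c$ of $v$ with parent $u$, put
$$s_c=\frac{\theta m_cx_u}{1+\theta m_cx_u}.$$
The product $Z_v\langle s_c\rangle$ equals $\theta Z_cm_c$ times a multilinear polynomial in the $\mu_w$ outside the subtree of $c$. So it is null.

If $|c|<h$, apply (9) with $m=m_cx_u$, divide by $1+\theta m$, and average. This gives
$$\langle x_u\varphi_c\rangle\le\theta^2\sum_{c'\text{ child of }c}\langle x_c\varphi_{c'}\rangle+(1-\theta^2)\langle s_c\rangle.$$
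If $|c|=h$, Taylor's theorem gives $\langle x_u\varphi_c\rangle\le\langle s_c\rangle+C\varphi_c^2$. Start from $m_v^2\le m_v\operatorname{artanh}m_v=\sum_c\langle x_v\varphi_c\rangle$ and iterate. We obtain
$$m_v^2\le CV_v+n_v,\qquad V_v=\theta^{2(h-k)}\sum_{w\text{ below }v,\ |w|=h}\varphi_w^2.\tag{10}$$
Here $n_v$ is a linear combination of the $\langle s_c\rangle$, with constant coefficients in $[0,\theta^{2(|c|-k-1)}]$. In particular $Z_vn_v$ is null.

We also need the size of $n_v$. We have $\langle s_c\rangle=\theta m_cm'/(1+\theta m_cm')$, where $m'$ is the mean of $x_u$ with the subtree of $c$ deleted. Let $\Phi_z$ be the sum of $|\varphi|$ over the children of $z$. Each edge contracts $\operatorname{artanh}$ of a mean by a factor $\theta$. So $|m'|\le\sum_z\theta^{|u|-|z|}\Phi_z$, where $z$ runs over the path from $v$ to $u$. Thus
$$|n_v|\le C\sum_z\theta^{2(|z|-k)}\,\Phi_z\sum_{l\ge1}\theta^{3l}\sum_{c\ l\text{ levels below }z}|\varphi_c|.$$
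By tameness and the Cauchy–Schwarz inequality,
$$\Phi_z\,\theta^{3l}\sum_c|\varphi_c|\le\sqrt\Lambda\,(D\theta^4)^{l/2}\Big(\Phi_z^2+\theta^{2l}\sum_c\varphi_c^2\Big).$$
Also $\Phi_z^2$ is at most $\Lambda D$ times the sum of $\varphi^2$ over the children of $z$. By (3) the series in $l$ converges, so
$$|n_v|\le C\Lambda^2\sum_{c\text{ below }v}\theta^{2(|c|-k)}\varphi_c^2.\tag{11}$$

*Step 2: two different vertices.* Let $v\ne v'$ have depth $k<h$. Let $Z_{\rm rest}$ be the normalizing constant with both subtrees deleted, and put $Z'=Z_vZ_{v'}Z_{\rm rest}$. Then $(1-\theta)^2\le Z/Z'\le4$, and $Z'n_vn_{v'}$ is null.

Multiply the two bounds (10) and integrate against $Z'\,dq$. The term $n_vn_{v'}$ drops out, so
$$\mathrm E\,m_v^2m_{v'}^2\le C\,\mathrm E\big[V_vV_{v'}+V_v|n_{v'}|+V_{v'}|n_v|\big].$$
Put $O_k=\theta^{4k}\sum_{v\ne v'}\mathrm E\varphi_v^2\varphi_{v'}^2$, with both vertices at depth $k$. By (11),
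$$O_k\le C\Lambda^2\,\mathrm E\Big[Y_h\sum_lY_l\Big]\le C\Lambda^2h\,\|Y_h\|_2\,Y^*.$$
This bound is trivial for $k=h$.

*Step 3: the diagonal.* Put $\Delta_k=\theta^{4k}\sum_{|v|=k}\mathrm E\varphi_v^4$. Separating the largest term of a sum over at most $\Lambda D$ children gives
$$\Big(\sum_c\varphi_c\Big)^4\le(1+\eta)\sum_c\varphi_c^4+C\Lambda^4\sum_{c\ne c'}\varphi_c^2\varphi_{c'}^2.$$
Hence $\Delta_k\le(1+\eta)\Delta_{k+1}+C\Lambda^4O_{k+1}$.

Since $\|Y_k\|_2^2=\Delta_k+O_k$, we get $(Y^*)^2\le Ce^{\eta h}h^2\Lambda^6\|Y_h\|_2Y^*$. Finally $m_o^4\le C\Lambda^2Y_1^2$. So $\mathrm Em_o^4\le Ch^4e^{16\eta h}\|Y_h\|_2^2$, which implies the claim. □

### 4.4 The Induction

Say that a directed edge $a$ of $G'$ is *$l$ steps after* $b$ if there is a nonbacktracking path of directed edges $b=e_0,e_1,\dots,e_l=a$. Let $N_l(b)$ be the number of such paths from $b$. For a large constant $H$, define the weight
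$$\mathrm w(b)=\max\big\{e^{-\eta l}D^{-k}N_k(e)\ :\ 0\le k,l\le H,\ e\text{ is }l\text{ steps after }b\big\}\ge1.$$
It is a function of the front of $b$.

For $a=(w\to v)$, let $T_h(a)$ be the neighborhood of $w$ in $G'-a$ of depth $h$. Call $a$ *$h$-tame* if $T_h(a)$ is an $h$-tame tree and $\mathrm w(a)\le e^{\eta h}$. In that case let $\partial_h(a)$ be the set of edges of $T_h(a)$ directed from depth $h$ to depth $h-1$.

Choose $D_0$ with $\max(d,1)<D_0<D$. On the limiting tree, $N_k/D_0^k$ has moments of every order, bounded uniformly in $k$. Bounding the maximum by a sum shows that $\mathrm w$ has moments of every order, bounded uniformly in $H$. A union bound then shows, for every $q$ and uniformly in $H$, that on the limiting tree
$$\Pr[a\text{ is not }h\text{-tame}]\le C_qe^{-qh}.\tag{12}$$

**Proposition 3** ([Edm71]). Let $0<\lambda\le1$. Suppose that in a multigraph every nonempty vertex set $U$ spans at most $(|U|-1)/\lambda$ edges. Then there is a random forest that contains each edge with probability $\lambda$.

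**Claim 7.** There are constants $C,C_1$ such that, for fixed $1\le h\le H$, the following holds whp. Let $\mathcal Q$ be any set of pairs $(a,b)$ with $a$ $h$-tame and $b\in\partial_h(a)$. Suppose the corresponding paths cover at most $e^{-C_1h}n$ vertices. Then
$$\sum_a\Big(\sum_{b:\,(a,b)\in\mathcal Q}\mu_b^2\Big)^2\le Ch^2e^{2\eta h}D^h\sum_b\mathrm w(b)\mu_b^4+o(n).$$

**Proof.** Let $\kappa=1/(4(h+1))$. The expected number of $k$-sets that span at least $(1+\kappa)k$ edges of $G'$ is at most
$$\big[(en/k)(edk/n)^{1+\kappa}\big]^k\le\big[C(k/n)^\kappa\big]^k.$$
For large $C_1$, the sum of these terms over $k\le e^{-C_1h}n$ is $o(1)$.

Discard the pairs whose path uses an edge on a cycle of length at most $1/\kappa+2$. This affects $o(n)$ edges $a$, and each contributes a bounded amount. In the union of the remaining paths, every nonempty set $U$ spans at most $(1+2\kappa)(|U|-1)$ edges. By Proposition 3, there is a random forest that contains each of these paths with probability at least $1/2$. By Jensen's inequality, at the cost of a factor $4$ we may assume that all the paths lie in one rooted forest.

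A path $b=e_0,\dots,e_h=a$ in a rooted forest goes up for $l$ edges and then goes down, where $0\le l\le h+1$. Fix $l$ with $1\le l\le h$.

- Given $a$, the top vertex of the path is determined. By tameness there are at most $e^{\eta h}D^l$ choices for $b$.
- Given $b$, the edge $e_{l-1}$ is determined. There are at most $N_{h+1-l}(e_{l-1})\le e^{\eta h}D^{h+1-l}\mathrm w(b)$ choices for $a$.

For $l=0$ the two counts are at most $1$ and $D^h\mathrm w(b)$. For $l=h+1$ they are at most $e^{\eta h}D^h$ and $1$. In every case their product is at most $e^{2\eta h}D^{h+1}\mathrm w(b)$. Apply the Cauchy–Schwarz inequality over $l$ and then over $b$. □

**Claim 8.** There is $\varepsilon>0$, depending only on $d,\theta,K$, with the following property. If $\tau$ extends $\tau^\circ$ by at most $\varepsilon n$ bits and $\Psi(\tau^\circ)\to0$, then $\Psi(\tau)\to0$.

**Proof.** Work at stage $\tau$, and put $\Psi_H=n^{-1}\mathrm E\sum_a\mathrm w(a)\mu_a^4\ge\Psi(\tau)$. Let $h_0$ be a large constant that does not depend on $H$. Let $h(a)$ be the least $h\in[h_0,H]$ for which $a$ is $h$-tame, if there is one. We first show that
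$$\Psi_H\le\sum_{h=h_0}^H\frac{Ce^{18\eta h}\theta'^{4h}}{n}\ \mathrm E\sum_{a:\,h(a)=h}\Big(\sum_{b\in\partial_h(a)}\mu_b^2\Big)^2+\delta_H+o(1),\tag{13}$$
where $\delta_H\to0$ as $H\to\infty$.

Fix $h$ and an $h$-tame tree $T$. Consider the edges $a$ with $h(a)=h$ and $T_h(a)\cong T$, and choose the isomorphisms at random. Give each such $a$ the mass $\mathrm w(a)/(n(1+\theta'x_a))$. Record the labels on $T$ and the outcome $\omega=(\mu_a,(\mu_b)_{b\in\partial_h(a)})$. Taking expectations gives a finite measure on a compact space.

There are finitely many pairs $(h,T)$, so along a subsequence all these measures converge. Each nonzero limit, after normalization, has three properties.

1. The labels have the broadcast law. This follows from Proposition 1.
2. Given $\omega$ and the other labels, a label $x_v$ at depth less than $h$ has law proportional to $\prod_{e\in T,\,e\ni v}(1+\theta'x_e)$. This follows from (2), because the messages are functions of the graphs and $x_R$ only. At the root, the factor of $a$ is cancelled by the mass.
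3. Given $\omega$ and the other labels, the label at the source $w$ of $b\in\partial_h(a)$ has law proportional to $(1+\theta'x_b)(1+\mu_bx_w)$. Indeed, when the neighborhood is a tree, the mass and all recorded data except $x_w$ are functions of the front of $b$. By Claim 4, $(x_w-\mu_b)/(1+\theta'x_b)$ has conditional mean zero, and this determines the law.

The conditionals in 2 and 3 determine the joint law of the labels given $\omega$. It is the law assumed in Claim 6.

Now apply Claim 4 to $a=(w\to v)$ itself, with $F_a=\mathrm w(a)\mu_a^3$. This gives
$$\mathrm E\sum_a\frac{\mathrm w(a)\mu_a^4}{1+\theta'x_a}=\mathrm E\sum_a\frac{\mathrm w(a)\mu_a^3\,x_w}{1+\theta'x_a}+o(n).$$
The edges without an $h(a)$ account for $\delta_H$, by (12) and the moments of $\mathrm w$. In each limit measure we may replace $x_w$ by its conditional mean $m_o$. Then use $\mu_a^3m_o\le\frac34\mu_a^4+\frac14m_o^4$, Claim 6, and $\mathrm w(a)\le e^{\eta h}$. This proves (13).

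Consider a term of (13) with $h>h_0$. Its edges $a$ are not $(h-1)$-tame, and each of their trees has $e^{O(h)}$ vertices. By (12) and Proposition 1, if $h_0$ is large, their paths cover at most $e^{-C_1h}n$ vertices whp. By Claim 7 and (3), the term is at most $Ch^2e^{-\eta h}\Psi_H+o(1)$. Fix $h_0$ so large that also $\sum_{h\ge h_0}Ch^2e^{-\eta h}\le1/8$.

It remains to treat $h=h_0$. Apply Claim 5 with a parameter $\alpha$. Call a directed edge $b$ of $G'_j$ *active* if it has an end in $\mathcal A_j$ or if $N_{h_0}(b)>M_0$. Split the inner sum of (13) into its active and inactive parts, at the cost of a factor $2$.

Take $M_0$ large and $\alpha$ small. Neighborhood sizes have bounded second moments, so whp the paths of $h_0$ steps from active edges cover at most $e^{-C_1h_0}n$ vertices. By Claim 7, the active part contributes at most $\Psi_H/4+o(1)$.

For the inactive part, each $a$ has at most $e^{\eta h_0}D^{h_0}$ edges $b$, and each $b$ occurs for at most $M_0$ edges $a$. By the Cauchy–Schwarz inequality, (5) and Claim 5, this part contributes at most $C(h_0,M_0)\,\alpha\Psi(\tau)+o(1)$. Decrease $\alpha$ until this is at most $\Psi_H/8+o(1)$, and put $\varepsilon=\varepsilon(\alpha)$.

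None of these choices depends on $H$. Altogether $\Psi_H\le\Psi_H/2+\delta_H+o(1)$, so $\limsup\Psi(\tau)\le2\delta_H$. Let $H\to\infty$. □

Now we finish the proof of Theorem 2. Define the stages with the $\varepsilon$ of Claim 8. By Claims 5 and 8 and induction, $\Psi(\tau)\to0$ at the final stage.

Apply Claim 5 once more, with $\tau^\circ=\tau$ and arbitrary $\alpha$. This gives $\mathrm E\sum_v|m^1_v|=o(n)$. The output $y$ is $\mathcal F_1$-measurable, so by (7),
$$\mathrm E|\langle x,y\rangle|\le\mathrm E\sum_v|m^1_v|+\big(n\,\mathrm E\|\mathrm{Cov}(x\mid\mathcal F_1)\|_F\big)^{1/2}=o(n).$$
This proves Theorem 2.

## 5 Concluding Remarks

We have shown that $d\theta^4=1$ is the threshold for weak recovery with linear communication, and that linear time suffices above it. Three questions remain open.

First, our lower bound is $\omega(n)$, with no explicit rate. We conjecture that $\Theta(n\log n)$ bits are needed when $1<d\theta^2<\sqrt d$. Writing down the whole graph would then be optimal up to a constant factor. To prove this by our method, Claim 4 would have to allow a constant fraction of the edges to be published.

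Second, Theorem 2 bounds communication, and it does not exclude a linear time algorithm on a RAM below the threshold. We do not know whether one exists.

Third, we have not treated the critical case $d\theta^4=1$, or the lower bound for $K\le d$ players.
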